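# Online Job Scheduling in Heterogeneous Machine Learning Clusters: A Polynomial Lower Bound with Six Resource Types

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A shared machine learning cluster must decide online which training jobs to run and where to place their workers. The OASiS algorithm of Bao, Peng, Wu and Li is stated to be $2\alpha$-competitive for this problem, where $\alpha$ is the logarithm of a ratio of resource prices. We show that no algorithm has such a guarantee when machines are heterogeneous and job sizes are unrestricted. For every fixed number $R\ge6$ of resource types, we construct clusters of $H$ machines with $\alpha=O(\log H)$ on which every randomized online algorithm has competitive ratio $H^{\Omega(1)}$, even if it may migrate, resize and abort jobs. The optimal ratio is therefore $e^{\Theta(\alpha)}$. The analysis of OASiS assumes that each worker and parameter server is small compared with a machine. Under that assumption, we prove that the optimal randomized ratio is $\alpha^{\Theta(R)}$ for every sufficiently large fixed $R$. The lower bounds are unconditional but asymptotic, and their explicit exponents are small.

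## I. Introduction

A distributed training job runs many workers at once. Each worker needs several resources on its host, such as GPUs, CPU cores, memory, storage and bandwidth, and machines offer these in different proportions. Whether two jobs can run together thus depends on which machines suit each of them, as well as on their total demand.

Bao *et al.* [1] model this setting with $H$ worker machines and $R$ resource types. Their algorithm, OASiS, charges for resources at prices that rise exponentially with load. Their Theorem 4 states a competitive ratio of $2\alpha$, where $\alpha$ is the logarithm of the ratio between the highest and lowest prices. The proof treats the load added by a job as infinitesimal, on the ground that one worker is much smaller than one machine. However, a job may place many workers on a machine, so this step needs a stronger assumption.

Can another algorithm recover the guarantee? Randomization often removes size assumptions in admission control. Moreover, the usual lower bounds for online packing need a growing number of resource types, whereas a cluster has only a few. We show that the guarantee nevertheless cannot be recovered.

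First, with **six resource types**, every randomized online algorithm can be forced to lose a factor $H^{1/1000}$ for large $H$, while $\alpha=O(\log H)$. All jobs have the same utility function and the same minimum duration, and all worker machines have capacities within one percent of each other. The optimal ratio is therefore exponential in $\alpha$. Up to a constant factor in the exponent, it is attained by admitting a single job.

Second, we grant the assumption in [1] that **workers and parameter servers are small**. The ratio then becomes polynomial in $\alpha$, but its degree must grow linearly with $R$. We give a randomized algorithm with ratio $O((3\alpha)^{2R+5})$, and prove a lower bound of $\alpha^{\Omega(R)}$ for every fixed $R\ge301$.

Both lower bounds come from one conflict graph. It is hard to select an independent set from this graph online, yet its conflicts can be expressed by comparing vectors with only six entries. The hard instances use many machine shapes and large jobs without slack. They limit worst-case guarantees and do not bear on the experiments in [1].

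## II. Related Work

### A. Online Scheduling and Resource Pricing

Exponential prices give logarithmic ratios when each request takes a sufficiently small share of every capacity [2], or may be accepted fractionally [3]. Yu *et al.* [4] extend the approach of [1] to a model with co-located workers and parameter servers. Ekbatani *et al.* [5] find the asymptotically optimal logarithmic ratio when each job occupies one unit of one large server.

For large indivisible requests, randomized lower bounds are known for hypergraph matching [6] and for vector packing with free disposal [7]. Their direct translation to a cluster uses one resource type per packing constraint, so it gives no growing bound for fixed $R$. Our upper bound uses the classify-and-randomly-select method of Awerbuch *et al.* [8].

### B. Online Independent Set and Graph Dimension

The closest earlier result is due to Bartal, Fiat and Leonardi [9]. They prove a polynomial lower bound for randomized online independent set in a known graph, even with preemption. We borrow their idea of recursively presenting two conflicting alternatives and then continuing with a random one.

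The representation of conflicts that we use is the classical order dimension of a graph. Every graph on $N$ vertices has dimension $O(\log\log N)$ [10], and the graphs of dimension at most three are the planar graphs [11]. Lexicographic orders with reversed digits are a standard tool there. Combining [9] and [10] through our Lemma 3 would give a polynomial lower bound with $R=O(\log\log H)$, but only a constant for fixed $R$. Our new step is to thin the recursive graph until its dimension is constant, while keeping it hard online.

Related geometric graphs have been studied offline, for packing [12] and for coloring [13], [14]. A small independence number does not by itself give an online lower bound, since it limits the offline optimum too.

## III. Problem Model

### A. Offline Optimization Problem

We use the model of [1]. There are $T$ time slots, $H$ worker machines with capacities $c_h^r$, and $K$ separate parameter server machines with capacities $c_k^r$, for $r\in[R]$.

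Job $i$ arrives in slot $a_i$. Each of its workers needs $w_i^r>0$ units of resource $r$, and each of its parameter servers needs $s_i^r>0$. The bandwidth entries of these two vectors are $b_i$ and $B_i$. The job requires

$$W_i=\lceil E_iN_iM_i(\tau_i+2e_i/b_i)\rceil\ge1$$

worker-slots. Here $E_i$, $N_i$ and $M_i$ count epochs, data chunks and mini-batches per chunk, $\tau_i$ is the computation time of a mini-batch, and $e_i$ is the gradient size.

In a slot $t\ge a_i$, the job has $y_{ih}(t)$ workers on machine $h$ and $z_{ik}(t)$ parameter servers on machine $k$. These are nonnegative integers, with totals $y_i(t)$ and $z_i(t)$. They must satisfy

$$y_i(t)\le N_i,\qquad b_iy_i(t)\le B_iz_i(t),\qquad z_i(t)\le y_i(t),\tag{1}$$

$$\sum_i w_i^ry_{ih}(t)\le c_h^r,\qquad \sum_i s_i^rz_{ik}(t)\le c_k^r.\tag{2}$$

The job is completed if

$$\sum_t y_i(t)\ge W_i.\tag{3}$$

It then earns $f_i(\hat t_i-a_i)$, where $\hat t_i$ is its last slot with a worker and $f_i$ is positive and non-increasing. We write $OPT$ for the maximum total utility.

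### B. The Parameter $\alpha$

Let $f_i^+=f_i(\lceil W_i/N_i\rceil-1)$ be the utility of the fastest possible completion, and let $f_i^-=f_i(T-a_i)$. Put $V_i=W_i\sum_rw_i^r$ and $C_1=\sum_{h,r}c_h^r$. Define

$$U_1^r=\max_i\frac{f_i^+}{w_i^r},\qquad L_1=\frac{\min_iV_i}{4TC_1}\cdot\min_i\frac{f_i^-}{V_i}.$$

Define $C_2$, $U_2^r$ and $L_2$ in the same way from $s_i^r$ and $c_k^r$. Then

$$\alpha=\max_r\max\{1,\ \ln(U_1^r/L_1),\ \ln(U_2^r/L_2)\}.$$

This is the parameter of [1], with its scaling factors $\eta_1,\eta_2$ at their smallest permitted values. The formula printed in [1] for the largest utility has a different time offset, which makes no difference on our hard instances.

The definitions give, for every job $i$ and resource $r$,

$$4TC_1L_1\le f_i^-,\qquad f_i^+\le e^\alpha L_1w_i^r.\tag{4}$$

The same inequalities hold with $C_2$, $L_2$ and $s_i^r$.

### C. Online Algorithms

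An online algorithm knows the cluster, $T$, and the exact values of $U_1^r,U_2^r,L_1,L_2$. It learns each job on arrival. It is $\rho$-competitive if its expected utility is at least $OPT/\rho$ on every fixed job sequence consistent with this information.

A *reserving* algorithm, such as OASiS, either rejects a job or fixes its entire schedule on arrival. An *unrestricted* algorithm chooses any deployment satisfying (1) and (2) in each slot, and is paid for the jobs it completes. Our lower bounds apply to unrestricted algorithms with unlimited computation. Our upper bounds are achieved by reserving algorithms.

An input is *$\delta$-small* if $w_i^r\le\delta c_h^r$ and $s_i^r\le\delta c_k^r$ for all $i,h,k,r$.

## IV. Hard Instances and Online Algorithm

### A. Conflict Graph

Fix a depth $n\ge1$ and let $\Psi=\mathbb F_2^7$. A *step* is a triple $(p,x,q)$ consisting of a *round* $p\in\Psi\setminus\{0\}$, a *side* $x\in\{0,1\}$, and a *copy number* $q\in\{0,1,2,3\}$. We also number the rounds $1,\dots,127$. Sequences of at most $n$ steps form a rooted tree.

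A *job type* consists of a leaf $((p_\ell,x_\ell,q_\ell))_{\ell=1}^n$ and a *key* $(\psi_1,\dots,\psi_n)\in\Psi^n$ such that

$$x_\ell=p_\ell\cdot\psi_\ell\pmod 2\qquad\text{for all }\ell.\tag{5}$$

Each leaf has $64^n$ compatible keys.

The job types are the vertices of a graph $G_n$. Two types are adjacent if, for some level $e$, all of the following hold:

1. Their first $e-1$ steps agree.
2. They have the same round $p_e$ and different sides $x_e$.
3. Their keys agree in positions $e+1,\dots,n$.

The graph has $(127\cdot4\cdot128)^n<2^{16n}$ vertices, and hence fewer than $2^{32n}$ edges. No vertex is isolated, since we can change $\psi_n$ so as to flip $x_n$.

Condition 3 is the thinning that makes the dimension constant. To see its effect, associate two binary words with each type:

- The *forward word* lists $p_1,x_1,q_1,\dots,p_n,x_n,q_n,\psi_1,\dots,\psi_n$. It has $17n$ bits. The positions of the sides $x_\ell$ are called *marked*.
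- The *backward word* lists $\psi_n,\dots,\psi_1$. It has no marked positions.

**Lemma 1.** *Let $uv$ be an edge and $u'$ a third vertex. At least one of the following holds.*

*(A) In the forward or the backward word, $u'$ differs from $u$ strictly before the first position where $u$ and $v$ differ.*

*(B) After possibly exchanging $u$ and $v$, the forward words of $u$ and $v$ first differ at a marked position, and those of $u$ and $u'$ first differ at an unmarked position.*

**Definition 1.** A *representation of dimension $d$ and range $Q$* is a list of maps $\pi_1,\dots,\pi_d$ from the vertices to $\{0,\dots,Q-1\}$ such that, for every edge $uv$ and every third vertex $u'$, some $r$ satisfies

$$\pi_r(u')>\max\{\pi_r(u),\pi_r(v)\}.$$

**Lemma 2.** *The graph $G_n$ has a representation of dimension $6$. For every integer $m\ge1$, it also has one of dimension $300m$ and range $3^{\lceil17n/m\rceil}$.*

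Appendix A proves both lemmas. The range matters for small workers, where it will determine $\alpha$.

### B. Cluster Construction

We build one machine for each edge. A set of worker machines, with demands $w_u^r\ge1$ and worker limits $N_u\ge1$, *realizes* $G_n$ if the following holds: a set of types can simultaneously be given $N_u$ workers each exactly when it is independent.

**Lemma 3.** *Suppose $G_n$ has $H_0$ edges and a representation of dimension $d$ and range $Q$.*

*(a) For $R\ge d$, $H\ge H_0$ and $0<\varepsilon<1$, there is a realization with $H$ machines in which all demands and capacities lie in $[1,1+\varepsilon]$.*

*(b) For $R\ge d+1$ and $0<\delta\le1$, there is a realization with $H=H_0$ machines in which $w_u^r\le\delta c_h^r$ for all $u,h,r$, and $C_1\le RH\lceil1/\delta\rceil(2H+1)^{2Q}$.*

Appendix B gives the proof.

Given a realization, we complete the instance as follows. Set $s_u^r=w_u^r$, so that (1) forces $z_u(t)=y_u(t)$. Use one parameter server machine with capacities $\sum_hc_h^r$. Its capacity constraints then follow from those of the worker machines.

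Let $D=(5\cdot127\cdot64)^n$ and $T=2D$. Every type has $E_u=D$, $M_u=1$, $\tau_u=1/2$ and $e_u=b_u/4$, so $W_u=DN_u$. The common utility function is

$$f(x)=\begin{cases}1,&x\le D-1,\\ 1/D,&x\ge D.\end{cases}$$

A job therefore earns $1$ only if it has $N_u$ workers in each of its first $D$ slots.

### C. Arrival Process

Algorithm 1, called at the root, releases one *regular* job in each of the slots $1,\dots,D$.

> **Algorithm 1: Visit$(\nu)$**
>
> If $\nu$ is a leaf, release its $64^n$ types in a fixed order, one per slot. Otherwise, for $p=1,\dots,127$:
>
> 1. Visit the *early* children $(p,0,0)$ and $(p,1,0)$.
> 2. Toss a fresh fair coin $\xi\in\{0,1\}$.
> 3. Visit the *late* children $(p,\xi,1)$, $(p,\xi,2)$ and $(p,\xi,3)$.

We also release $R+2$ fixed extra jobs in slot 1. They are copies of a type minimizing $w_u^r$, for each $r$, and of types minimizing and maximizing $V_u$. As a result, $U_1^r,U_2^r,L_1,L_2$ do not depend on the coins and reveal nothing about them.

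A regular job of type $u$ is *live* at time $t\le D$ if it has arrived and has had $N_u$ workers in every slot from its arrival through $t$. The live jobs always form an independent set. A job that stops being live never becomes live again.

**Lemma 4.** *For every unrestricted online algorithm, the expected number of live jobs at time $D$ is at most $(128\cdot248)^n$.*

This is the main estimate, and it is proved in Appendix C. By comparison, an offline scheduler that follows the coins completes $(128\cdot254)^n$ jobs on time.

### D. Online Algorithm for Small Workers

A *run* for job $i$ uses $y$ workers and $z$ parameter servers in each of $\lambda$ consecutive slots within $[a_i,T]$, and satisfies (1) and (3). The placement may change between slots.

Our algorithm guesses $2R+5$ quantities to within a factor of two. Each has a known base value:

| Quantity | Guess | Base value |
|---|---|---|
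| Worker demands | $\hat w^r$, $r\in[R]$ | $e^{-\alpha}C_1$ |
| Parameter server demands | $\hat s^r$, $r\in[R]$ | $e^{-\alpha}C_2$ |
| Numbers of workers and parameter servers | $\hat y,\hat z$ | $1$ |
| Run length and time to completion | $\hat\lambda,\hat\Delta$ | $1$ |
| Utility | $\hat f$ | $C_1L_1$ |

> **Algorithm 2: Greedy reservation in a random class**
>
> 1. Let $J=\lfloor\alpha/\ln2\rfloor+1$. Set each guess to its base value times $2^j$, with $j$ drawn independently and uniformly from $\{0,\dots,J-1\}$.
> 2. When job $i$ arrives, reject it unless $w_i^r\in[\hat w^r,2\hat w^r)$ and $s_i^r\in[\hat s^r,2\hat s^r)$ for all $r$.
> 3. Call a run *suitable* if $y<2\hat y$, $z<2\hat z$, $\lambda<2\hat\lambda$, it ends before slot $a_i+2\hat\Delta$, and it earns at least $\hat f$.
> 4. If some suitable run fits in the unreserved capacity, admit the job and reserve that run. Otherwise reject it.

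### E. Theoretical Analysis

In Theorems 1 and 2, a *family* is a set of job sequences that share a cluster, a horizon and the values $U_1^r,U_2^r,L_1,L_2$.

**Theorem 1 (Six Resource Types).** *Fix $R\ge6$ and $0<\varepsilon<1$. For every sufficiently large $H$, there is a family with $H$ worker machines and*

$$\alpha\le3\ln H+\ln(32R^2)$$

*on which every randomized unrestricted algorithm has competitive ratio at least $H^{1/1000}$. All worker demands and worker machine capacities lie in $[1,1+\varepsilon]$. All jobs have the same utility function and minimum duration.*

**Theorem 2 (Small Workers).** *Fix $0<\delta\le1$. The following hold for randomized unrestricted algorithms.*

*(a) For fixed $R\ge301$ and every sufficiently large $\alpha_0$, some family of $\delta$-small inputs with $\alpha\le\alpha_0$ forces a ratio of at least $\alpha_0^{R/600000}$.*

*(b) For fixed $R\ge7$ and infinitely many $H$, some family of $\delta$-small inputs with $H$ worker machines forces a ratio of at least $H^{1/1000}$. No logarithmic bound on $\alpha$ is asserted in this part.*

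Appendix D proves both theorems.

**Theorem 3 (Upper Bounds).**

*(a) On arbitrary inputs, admitting only the first job that can be completed in the empty cluster is $e^\alpha$-competitive.*

*(b) On $1$-small inputs, Algorithm 2 is $12960\,(3\alpha)^{2R+5}$-competitive.*

Appendix E gives the proof.

Taking $H=\lceil e^{\alpha_0/4}\rceil$ in Theorem 1 gives $\alpha\le\alpha_0$ and a ratio of at least $e^{\alpha_0/4000}$, for large $\alpha_0$. As $\alpha$ grows, the optimal randomized ratio is therefore as follows, with absolute constants in the exponents.

| Inputs | Resource types | Optimal ratio |
|---|---|---|
| Arbitrary | fixed $R\ge6$ | $e^{\Theta(\alpha)}$ |
| $\delta$-small, for fixed $\delta\le1$ | fixed $R\ge301$ | $\alpha^{\Theta(R)}$ |

In particular, the small-worker assumption in [1] does lose generality. Even under that assumption, no algorithm has ratio $g(R)\,\alpha^{O(1)}$ for any function $g$.

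## V. Conclusion

In the model of OASiS, machine heterogeneity and large jobs force a polynomial competitive ratio with only six resource types. Small workers reduce the ratio to $\alpha^{\Theta(R)}$ for large fixed $R$, and no further. A guarantee linear in $\alpha$ for all $R$ must therefore restrict something else, such as the size of whole jobs. We leave open the best constants in the exponents, and the optimal ratio for arbitrary workers when $R\le5$.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $u$ and $v$ be adjacent at level $e$. Their forward words first differ at the marked position $x_e$. Their backward words share the prefix $\psi_n,\dots,\psi_{e+1}$.

Suppose (A) fails. Then $u'$ has these same key entries, and its forward word agrees with those of $u$ and $v$ before $x_e$. Its side $x_e$ equals that of one of them, say $u$.

Forward words determine types, so $u$ and $u'$ first differ at some later position. If that position were $x_\ell$ with $\ell>e$, the two types would share $p_\ell$ and $\psi_\ell$. By (5) they would then share $x_\ell$, a contradiction. The position is thus unmarked, which is (B). ∎

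### B. Dimension Six

Read words as binary numbers, most significant bit first. The forward word gives four maps, obtained by complementing no bits, the marked bits, the unmarked bits, or all bits. The backward word gives two maps, obtained by complementing no bits or all bits.

In case (A), $u'$ first differs from both $u$ and $v$ at the same position of one word. Choose a map for that word under which $u'$ has a 1 there.

In case (B), choose the treatment of marked bits so that $\pi(u)>\pi(v)$. Independently, choose the treatment of unmarked bits so that $\pi(u')>\pi(u)$.

### C. Small Range

Write the words over the alphabet $\{0,1,0^*,1^*\}$, using stars at marked positions. Pad them with zeros and cut them into blocks of length $m$. There are at most $4^m$ possible blocks.

A *requirement* consists of two ordered pairs of blocks $(A,B)$ and $(A',B')$ with $A\ne B$, $A'\ne B'$ and $(A',B')\ne(B,A)$. A map $\varphi$ from blocks to $\{0,1,2\}$ *meets* it if $\varphi(A)>\varphi(B)$ and $\varphi(A')>\varphi(B')$.

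A uniformly random map meets a given requirement with probability at least $1/27$. Indeed, if four distinct blocks are involved, the probability is $1/9$. Otherwise, the two comparisons form no directed cycle, so one of the at most 27 assignments satisfies both.

There are at most $256^m$ requirements, and $256^me^{-150m/27}<1$. By the union bound, there is a list of $150m$ maps such that every requirement is met by one of them.

Apply each map blockwise to the forward word and to the backward word, and read the results as ternary numbers. This gives $300m$ coordinates with the stated range. We check Definition 1.

In case (A), consider the first block in which $u'$ differs from $u$. All three words agree in earlier blocks, and this block of $u'$ differs from the corresponding blocks of both $u$ and $v$. Asking it to exceed both is a requirement, so some coordinate works.

In case (B), let $(A,B)$ be the first differing blocks of $(u,v)$, and let $(A',B')$ be those of $(u',u)$. The blocks $A,B$ first differ in a starred letter, whereas $A',B'$ first differ in an unstarred letter. Hence $(A',B')\ne(B,A)$, and these pairs form a requirement. A map meeting it gives $\pi(u')>\pi(u)>\pi(v)$. ∎

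## Appendix B: Proof of Lemma 3

Set $\pi_r\equiv0$ for $d<r\le R$.

**(a)** Let

$$w_u^r=1+\varepsilon\,\frac{\pi_r(u)+1}{Q},\qquad N_u=\deg(u).$$

For each edge $uv$, create a machine with capacities $\max\{w_u^r,w_v^r\}$. Give the remaining $H-H_0$ machines capacity 1 in every resource, so that they can host no worker.

Since $\varepsilon<1$, each machine holds at most one worker. By Definition 1, machine $uv$ can hold a worker of type $u$ or $v$, and of no other type. Thus type $u$ has $N_u$ workers exactly when it occupies all machines of its incident edges. A set of types can do so simultaneously exactly when it is independent.

**(b)** Put $\Lambda=2H+1$ and $\Gamma=\lceil1/\delta\rceil\Lambda^Q$. Let

$$w_u^r=\Lambda^{\pi_r(u)},\qquad c_{uv}^r=\Gamma\max\{w_u^r,w_v^r\},\qquad N_u=\Gamma\deg(u).$$

Every demand is at most $\Lambda^Q\le\delta\Gamma$, and every capacity lies in $[\Gamma,\Gamma\Lambda^Q]$. This gives both numerical claims.

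Machine $uv$ can hold $\Gamma$ workers of either endpoint. Every independent set can therefore be placed.

Resource $R$ has demand 1 and capacity $\Gamma$, so no machine holds more than $\Gamma$ workers in total. By Definition 1, a machine holds at most $\Gamma/\Lambda$ workers of any type that is not one of its endpoints. Adjacent types $u,v$ have $\deg(u)+\deg(v)-1$ incident machines between them. Their total number of workers is thus at most

$$\Gamma(\deg(u)+\deg(v)-1)+\frac{2H\Gamma}{\Lambda}<N_u+N_v.\qquad∎$$

## Appendix C: Proof of Lemma 4

### A. Preliminaries

Fix the random bits of the algorithm. Its decisions through any slot are then determined by the coins tossed before that slot.

Let $\nu$ be a node of height $j$, and let $\theta\in\Psi^j$. Define $F_\nu^t(\theta)$ as the number of leaves below $\nu$ that have a job which is live at time $t$ and whose key ends in $\theta$. Write $F_\nu$ for this function at the last slot of the visit to $\nu$.

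We use two facts.

- **Monotonicity.** After the visit to $\nu$ ends, $F_\nu^t(\theta)$ cannot increase.
- **Exclusion.** Suppose two children of a node have the same round and opposite sides. At any time and any $\theta$, at most one of their functions is nonzero. Otherwise two adjacent jobs would be live.

We prove the following by induction on $j$. Conditional on any coin history leading up to the visit to $\nu$,

$$\mathbb E\big[F_\nu(\theta)^2\big]\le248^{2j},\tag{6}$$

where the expectation is over the remaining coins and an independent uniform $\theta$.

At the root, $F_\nu(\theta)$ is the number of live jobs with key $\theta$ at time $D$. There are $128^n$ keys, so (6) and Cauchy–Schwarz imply the lemma.

For $j=0$, we have $F_\nu\le1$. Now let $j\ge1$ and fix the history before the visit to $\nu$. From here on, $\theta$ is uniform in $\Psi^{j-1}$ and $\|X\|=(\mathbb E X^2)^{1/2}$. Divide all counts by $248^{j-1}$. By induction, each visited child then has a function of norm at most 1 at the end of its own visit. We must show that $\|F_\nu\|\le248$.

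### B. One Round

Consider round $p$, with coin $\xi$. At the end of this round, define three nonnegative functions of the coins and $\theta$:

- $X$ is the count for the early child on side $\xi$.
- $Y$ is the count for the early child on side $1-\xi$.
- $Z$ is the sum of the counts for the three late children.

The coin is independent of the counts at the ends of the two early visits. By monotonicity and induction, $\|X\|\le1$ and $\|Y\|\le1$. By the triangle inequality, $\|Z\|\le3$.

Exclusion gives $YX=YZ=0$ pointwise. Setting $\sigma_p=X+Y+Z$, we obtain

$$\|\sigma_p\|^2=\|X+Z\|^2+\|Y\|^2\le17,\qquad\|Y+Z\|^2\le10.\tag{7}$$

Let $S_p=\sigma_1+\dots+\sigma_p$, where each term is evaluated at the end of its own round, and let $S_0=0$.

For $x\in\{0,1\}$, let $I_x$ indicate that the early child on side $x$ has a nonzero count at $\theta$ just before $\xi$ is tossed. Exclusion gives $I_0+I_1\le1$, and monotonicity gives $X=I_\xi X$. The coin $\xi$ is independent of $(S_{p-1},I_0,I_1)$, so

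$$\|S_{p-1}I_\xi\|^2=\tfrac12\,\mathbb E\big[S_{p-1}^2(I_0+I_1)\big]\le\tfrac12\|S_{p-1}\|^2.$$

This is where the algorithm pays for not knowing the coin. By Cauchy–Schwarz and (7),

$$\begin{aligned}\mathbb E[S_{p-1}\sigma_p]&\le\|S_{p-1}I_\xi\|\,\|X\|+\|S_{p-1}\|\,\|Y+Z\|\\&\le\big(1/\sqrt2+\sqrt{10}\big)\|S_{p-1}\|\le\gamma\|S_{p-1}\|,\end{aligned}\tag{8}$$

where $\gamma=3.87$.

### C. Summing the Rounds

Since $17-\gamma^2<2\gamma/3$, inequalities (7) and (8) give

$$\|S_p\|^2\le(\|S_{p-1}\|+\gamma)^2+2\gamma/3.$$

Let $\beta_p=\gamma p+\frac13\sum_{i=1}^p\frac1i$, with $\beta_0=0$. Then

$$\beta_p^2-(\beta_{p-1}+\gamma)^2=\frac{\beta_p+\beta_{p-1}+\gamma}{3p}\ge\frac{2\gamma}3.$$

Induction on $p$ yields $\|S_p\|\le\beta_p$. As $\sum_{i\le127}1/i\le1+\ln127<6$, we have

$$\|S_{127}\|<493.5.\tag{9}$$

### D. Averaging over the Next Key Entry

Fix the coins and $\theta$. By exclusion, all of $\sigma_p$ comes from one side, which we call $\chi_p$. If $\sigma_p=0$, choose $\chi_p$ arbitrarily.

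Let $\psi\in\Psi$. By (5), a leaf counted in $F_\nu(\psi,\theta)$ lies below a child of some round $p$ with side $p\cdot\psi$. Its live job was also live at the end of that round. Therefore

$$F_\nu(\psi,\theta)\le\sum_p\sigma_p\,\mathbf 1[p\cdot\psi=\chi_p].$$

Neither $\sigma_p$ nor $\chi_p$ depends on $\psi$. Any two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. For uniform $\psi$, the indicators thus have mean $1/2$ and are pairwise independent. Hence

$$\mathbb E_\psi\big[F_\nu(\psi,\theta)^2\big]\le\frac14\Big(\sum_p\sigma_p\Big)^2+\frac14\sum_p\sigma_p^2.$$

Averaging over the coins and $\theta$, and using (7) and (9), gives

$$\|F_\nu\|^2\le\frac{493.5^2+127\cdot17}{4}<61426<248^2.$$

This proves (6). ∎

## Appendix D: Proofs of Theorems 1 and 2

### A. Bounds for Any Realization

Consider the leaves whose every step takes the side chosen by the coin of its round. There are $(4\cdot127)^n$ of them, and all are visited. Their jobs form an independent set, because adjacent jobs take opposite sides in the same round of the same node.

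We can give each of these jobs its full number of workers from its arrival onward. Hence, for every outcome of the coins,

$$OPT\ge(4\cdot127\cdot64)^n=(128\cdot254)^n.$$

The first $D$ slots of every regular job include slot $D$. An online algorithm can therefore earn 1 from a regular job only if that job is live at time $D$. The other regular jobs earn at most 1 in total, and the extra jobs earn at most $R+2$.

By Lemma 4, the expected online utility is at most $(128\cdot248)^n+R+3$. For a given randomized algorithm, this bound also holds for some fixed outcome of the coins. For large $n$, its competitive ratio is thus at least

$$\tfrac12(127/124)^n\ge\tfrac12\,2^{0.034n}.\tag{10}$$

We next bound $\alpha$. Since all demands are at least 1, we have $U_1^r\le1$ and $V_u\ge D$. Since $N_u$ workers of type $u$ fit simultaneously, $V_u\le DC_1$. Every job has $f_i^-=1/D$, and $T=2D$. It follows that $L_1\ge1/(8D^2C_1^2)$. By construction, $U_2^r=U_1^r$ and $L_2=L_1$. Hence

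$$\alpha\le\ln(8D^2C_1^2),\qquad\text{where }D<2^{16n}.\tag{11}$$

### B. Proof of Theorem 1

Take $n=\lfloor(\log_2H)/32\rfloor$, so that $G_n$ has at most $H$ edges. Apply Lemma 3(a) to the representation of dimension six.

We have $D^2\le H$ and $C_1\le2RH$, so (11) gives $\alpha\le\ln(32R^2H^3)$. By (10), the ratio is at least $\frac14H^{0.034/32}$. This exceeds $H^{1/1000}$ for large $H$. ∎

### C. Proof of Theorem 2

For (a), let $m=\lfloor(R-1)/300\rfloor$, so that $m\ge R/600$. Lemma 2 gives a representation of dimension $300m\le R-1$. Since $3^{17}<2^{27}$, its range satisfies $Q\le3\cdot2^{27n/m}$.

Apply Lemma 3(b). The input is $\delta$-small, because $s_u^r=w_u^r$ and the parameter server machine is at least as large as every worker machine.

Since $H<2^{32n}$, the bound on $C_1$ and (11) give $\alpha=O(nQ)$ for fixed $R$ and $\delta$. Thus $\alpha\le2^{28n/m}$ for large $n$.

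Choose $n=\lfloor(m/28)\log_2\alpha_0\rfloor$. For large $\alpha_0$ we get $\alpha\le\alpha_0$, and (10) gives a ratio of at least

$$\tfrac14\,\alpha_0^{0.034m/28}\ge\alpha_0^{m/1000}\ge\alpha_0^{R/600000}.$$

For (b), apply Lemma 3(b) to the representation of dimension six. The number of machines tends to infinity with $n$ and is less than $2^{32n}$. The claim follows from (10). ∎

## Appendix E: Proof of Theorem 3

### A. Arbitrary Inputs

Fix a resource $r$. Each completed job uses at least one worker-slot, so the jobs of an optimal solution satisfy $\sum_iw_i^r\le TC_1$. By (4), $OPT\le e^\alpha L_1TC_1$.

If $OPT>0$, the algorithm completes one job. By (4), that job earns at least $4TC_1L_1$. This proves (a).

### B. Classifying the Optimal Solution

Now assume that the input is $1$-small, and fix an optimal solution. For a job $i$ that it completes, let $Y_i$ and $Z_i$ be the total numbers of worker-slots and parameter-server-slots used. Let $\lambda_i$ be the number of slots in which it has a worker, let $\Delta_i=\hat t_i-a_i+1\ge\lambda_i$, and let $f_i^*$ be its utility. Define

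$$\bar y_i=\lceil Y_i/\lambda_i\rceil,\qquad\bar z_i=\lceil\bar y_ib_i/B_i\rceil.$$

Constraint (1) implies $b_i\le B_i$, so $\bar z_i\le\bar y_i$. In its slot with the most workers, the job has at least $\bar y_i$ workers and $\bar z_i$ parameter servers. These numbers therefore satisfy (1) and fit in the empty cluster. Using them for $\lambda_i$ consecutive slots satisfies (3).

We have $Y_i\ge\lambda_i$, $Z_i\ge\lambda_i$ and $Z_i\ge Y_ib_i/B_i$. Hence

$$\bar y_i\lambda_i\le2Y_i,\qquad\bar z_i\lambda_i\le2Y_ib_i/B_i+\lambda_i\le3Z_i.\tag{12}$$

By (4),

$$4TC_1L_1\le f_i^*\le e^\alpha L_1w_i^r\le e^\alpha L_1C_1.$$

This gives $T\le e^\alpha$ and $e^{-\alpha}C_1\le w_i^r\le C_1$, and so $\bar y_i\le C_1/w_i^r\le e^\alpha$. The same reasoning applies to $s_i^r$ and $\bar z_i$.

Each of $w_i^r,s_i^r,\bar y_i,\bar z_i,\lambda_i,\Delta_i,f_i^*$ thus lies between its base value and $e^\alpha$ times that value. Exactly one of the $J^{2R+5}$ outcomes of the guesses puts every quantity in the interval $[\text{guess},2\cdot\text{guess})$. We call this outcome the *class* of job $i$.

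Fix a nonempty class. Let $\mathcal O$ be its set of optimal jobs, and let $\mathcal A$ be the set that Algorithm 2 admits when it draws this class. We will show that

$$|\mathcal O|\le6480\,|\mathcal A|.\tag{13}$$

### C. Capacity within a Class

Put $n_h=\lfloor\min_rc_h^r/\hat w^r\rfloor$ and $P_1=\sum_hn_h$. Consider workers of jobs that pass step 2. At most $P_1$ of them can run in one slot.

Conversely, any $\max\{1,\lfloor n_h/2\rfloor\}\ge n_h/3$ of them fit together on machine $h$. This uses their demands being below $2\hat w^r$, and $1$-smallness for a single worker. Consequently, however the reserved workers have been placed, new workers fit whenever the resulting total is at most $P_1/3$.

Define $P_2$ in the same way for parameter servers, and let

$$\kappa=\min\{P_1/\hat y,\ P_2/\hat z\}.$$

### D. Charging

Divide time into periods of $\hat\Delta$ slots. A *group* consists of the jobs of $\mathcal O$ that arrive in one period. Its *span* is that period together with the next two.

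The optimal schedules of a group lie in its span. By (12), each uses at least $\hat y\hat\lambda/2$ worker-slots and $\hat z\hat\lambda/3$ parameter-server-slots. The group therefore has at most

$$9\kappa\hat\Delta/\hat\lambda\tag{14}$$

jobs.

Suppose the algorithm rejects a job $i$ of the group. The window $[a_i,\hat t_i]$ contains

$$\lfloor\Delta_i/\lambda_i\rfloor\ge\hat\Delta/(4\hat\lambda)$$

consecutive disjoint intervals of $\lambda_i$ slots. On each interval, $(\bar y_i,\bar z_i)$ defines a suitable run. Each interval must therefore contain a slot where this run did not fit.

Let $g$ be the number of reserved runs in such a slot. Then $g\ge1$, since the run fits in the empty cluster. By Section C of this appendix, either $2\hat y(g+1)>P_1/3$ or $2\hat z(g+1)>P_2/3$. Thus $2g\ge g+1>\kappa/6$, and $g>\kappa/12$.

A reserved run has length less than $2\hat\lambda\le2\lambda_i$, so it meets at most three of the intervals. At least

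$$\frac{\hat\Delta}{4\hat\lambda}\cdot\frac{\kappa}{12}\cdot\frac13=\frac{\kappa\hat\Delta}{144\hat\lambda}$$

reserved runs therefore meet the span. By (14), the size of the group is at most 1296 times the number of reserved runs meeting its span. This also holds if no job of the group is rejected, since their own runs then lie in the span.

Each reserved run meets at most three consecutive periods, and hence at most five spans. Summing over the groups proves (13).

Jobs in $\mathcal O$ earn less than $2\hat f$ each, and jobs in $\mathcal A$ earn at least $\hat f$. Summing over the classes, the expected utility of Algorithm 2 is at least

$$\frac{OPT}{12960\,J^{2R+5}}.$$

Since $\alpha\ge1$ implies $J\le3\alpha$, part (b) follows. ∎
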